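# The Exact Accuracy Barrier for Inversion-Free Methods for Generalized Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm of Yao and Postolache for generalized variational inequalities inverts an $\omega$-strongly monotone operator $\phi$ at every step. We determine the accuracy that remains attainable when $\phi$ and the outer operator $f$ can only be evaluated, assuming that $\phi-2\tau f$ is a $k$-contraction relative to $\phi$. Put $\Delta=k\delta/(\omega\sqrt{1-k^2})$. Consider unconstrained problems in dimension at least two, with $\phi$ weakly continuous and within distance $\delta$ of an $L$-Lipschitz operator ($L\ge\omega$), and with solution of norm at most $D>\Delta$. The optimal worst-case error after $N$ exact evaluations is at least $\Delta$ for every $N$, and it tends to $\Delta$. In $\ell^2$ the barrier persists on individual problems, after infinitely many evaluations, if weak continuity is relaxed to demicontinuity, or if $\phi(C)=C$ is relaxed to $\phi(C)\supset C$ for a suitable constraint set $C$. There $\Delta$ is the optimal limiting error when $\phi$ is bounded on bounded sets and has jumps of size at most $\delta$. The lower bounds cover randomized methods. With inversion, the error tends to zero in all these cases.

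2020 *Mathematics Subject Classification.* 47H05; 47J20; 65K15; 90C60.

*Keywords.* Generalized variational inequality, Inverse strongly $\phi$-monotone operator, Implicit step, Lower bound.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $\omega,\tau>0$.

**Definition 1.1.** An operator $\phi:C\to H$ is *$\omega$-strongly monotone* if $\langle\phi(x)-\phi(y),x-y\rangle\ge\omega\|x-y\|^2$ on $C$. It is *demicontinuous* if $x_n\to x$ implies $\phi(x_n)\rightharpoonup\phi(x)$.

Given $\phi,f:C\to H$, the generalized variational inequality of Noor [10] asks for $q\in C$ such that
$$\phi(q)\in C,\qquad \langle f(q),y-\phi(q)\rangle\ge0\quad\forall y\in C.\tag{1}$$
Yao and Postolache [13] couple (1) with an equilibrium problem for a pseudomonotone bifunction $g$. Their hypotheses on $\phi$ and $f$ are the following.

- **(C2)** $\phi$ is weakly continuous and $\omega$-strongly monotone, and $\phi(C)=C$.
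- **(C3)** $\langle f(x)-f(y),\phi(x)-\phi(y)\rangle\ge\tau\|f(x)-f(y)\|^2$ for all $x,y\in C$.

When $g\equiv0$, their algorithm reads
$$\phi(x_{n+1})=(1-\zeta_n)\phi(x_n)+\zeta_n\,proj_C\big[\tau_n\psi(x_n)+(1-\tau_n)(\phi(x_n)-\mu_nf(x_n))\big],\tag{2}$$
where $\psi$ is a contraction. Each step requires the exact solution of an equation $\phi(x)=u$.

A natural improvement would replace this step by evaluations of $\phi$. This looks harmless, because explicit iterations approximate the solution of a strongly monotone equation even when the operator is discontinuous [4]. However, $f(x)$ is controlled by $\phi(x)$ and not by $x$, so an accurate approximation of $\phi^{-1}(u)$ may say little about $f(\phi^{-1}(u))$.

We compute the resulting loss exactly. Condition (C3) is the case $k=1$ of
$$\|\phi(x)-\phi(y)-2\tau(f(x)-f(y))\|\le k\|\phi(x)-\phi(y)\|\quad\forall x,y\in C.\tag{3}$$
For $0<k<1$ and $\delta>0$, set
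$$\Delta=\frac{k\,\delta}{\omega\sqrt{1-k^2}}.\tag{4}$$
We prove the following.

- Let $C=H$ and $\dim H\ge2$. Assume (C2) and (3), with $\phi$ within $\delta$ of an $L$-Lipschitz operator and $\|q\|\le D$, where $L\ge\omega$ and $D>\Delta$. No finite number of evaluations guarantees an error below $\Delta$, and every error above $\Delta$ can be guaranteed (Theorem 3.5). With (C3) in place of (3), no finite number of evaluations improves on the guess $0$ in the worst case (Corollary 3.8).
- Under either of two relaxations of (C2) in $\ell^2$, infinitely many evaluations do not help. For demicontinuous $\phi$ that is bounded on bounded sets and has jumps at most $\delta$, the best possible bound on the limiting error is $\Delta$. No method converges on all such problems, even weakly (Theorem 3.7).

Earlier work on (1) mainly gives sufficient conditions for convergence. He [7] studies inexact implicit methods in finite dimensions. Anh, Hai and Manh [2] use regularization for monotone couples of operators. Smith and Jalilzadeh [12] analyze explicit schemes under Lipschitz and monotonicity-type assumptions on a residual map. Error floors are familiar for inexact oracles [5], but here all evaluations are exact. We know of no earlier positive barrier of this kind for (1).

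The local oracle model and the use of indistinguishable problems come from Nemirovsky and Yudin [9]. Constructing a hard monotone operator through its inverse, so that the answers stay away from zero, also appears in [11], for finite complexity bounds with $(L_0,L_1)$-Lipschitz operators. Our second construction must resist an infinite run, although a monotone operator on $H$ is norm continuous on a dense $G_\delta$ set [6]. The upper bounds use normalized projected steps as in [1], and an averaged stopping test related to the accuracy certificates of [8].

## 2. Preliminaries

We use the following standard facts; see [3] for background. The projection $proj_C$ is nonexpansive. For $u\in C$, we have $u=proj_C[w]$ if and only if $\langle w-u,y-u\rangle\le0$ for all $y\in C$. A continuous coercive convex function on $H$ attains its minimum. Finally, by the Banach–Saks theorem, a weakly null sequence in $H$ has a subsequence whose arithmetic means tend to $0$ in norm.

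**Definition 2.1.** An *evaluation method* knows $H$, $C$ and the constants in the hypotheses, but not $\phi$ or $f$. At time $N=1,2,\dots$ it queries a point of $C$, receives the germs of $\phi$ and $f$ there (in the norm topology), and announces a point $\hat x_N\in H$. Queries and announcements are arbitrary functions of the answers received so far and of a random seed. On each problem they must be measurable in the seed.

Thus the lower bounds allow derivatives of all orders, where they exist, and unlimited computation. Our upper bounds use only values.

The following hypothesis is weaker than (C2), since bounded closed convex sets are weakly compact.

- **(H1)** $\phi:C\to H$ is $\omega$-strongly monotone, demicontinuous and bounded on bounded sets, and $\phi(C)\supset C$.

**Lemma 2.2.** *Assume (H1) and (3) with $k<1$. Then $\phi^{-1}$ is $1/\omega$-Lipschitz, and*
$$T(\phi(x))=\phi(x)-2\tau f(x)$$
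*defines a $k$-Lipschitz operator $T:\phi(C)\to H$. Problem (1) has a unique solution $q$, and $u^*=\phi(q)$ satisfies $u^*=proj_C[Tu^*]$.*

*Proof.* The Lipschitz bounds follow from strong monotonicity and (3). A point $q$ solves (1) exactly when $\phi(q)$ is a fixed point of the contraction $proj_C\circ T:C\to C$. □

**Remark 2.3.** With inversion, all these problems are easy. Let $\phi(x_0)\in C$, and in (2) take $\psi\equiv\phi(x_0)$, $\mu_n=\tau$, $\zeta_n=1/2$ and $\tau_n=1/(n+1)$. Since $u^*=proj_C[(u^*+Tu^*)/2]$, we get
$$\|\phi(x_{n+1})-u^*\|\le\frac{3+k}{4}\|\phi(x_n)-u^*\|+\frac{\|\phi(x_0)-(u^*+Tu^*)/2\|}{2(n+1)}.$$
Hence $\|x_n-q\|=O(1/n)$.

If the coupled problem of [13] is solvable and $k<1$, its solution is $q$. Our upper bounds therefore apply to it, and our lower bounds apply to it with $g\equiv0$.

Both lower bounds use the same outer operator.

**Lemma 2.4.** *Let $H=X\times Y$ be a product of Hilbert spaces, and let $A:Y\to Y$ be an $\omega$-strongly monotone bijection. For $0<k<1$, $r>0$ and $t\in X$ with $\|t\|\le1$, define*
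$$\phi(\xi,z)=(\omega\xi,Az),\qquad T_t(s,v)=\Big(k^2s+k\sqrt{1-k^2}\,(r-\|v\|)_+\,t,\ 0\Big),\qquad f_t=\frac{\phi-T_t\circ\phi}{2\tau}.$$
*Then $\phi$ is an $\omega$-strongly monotone bijection of $H$, the pair $(\phi,f_t)$ satisfies (3), and $f_t$ vanishes at*
$$q_t=\Big(\frac{k\,r}{\omega\sqrt{1-k^2}}\,t,\ A^{-1}0\Big).$$
*Moreover, $f_t(\xi,z)=f_0(\xi,z)$ whenever $\|Az\|\ge r$.*

*Proof.* By the Cauchy–Schwarz inequality,
$$\|T_t(s,v)-T_t(s',v')\|\le k^2\|s-s'\|+k\sqrt{1-k^2}\,\|v-v'\|\le k\|(s,v)-(s',v')\|.$$
This gives (3). The point $\phi(q_t)=(krt/\sqrt{1-k^2},0)$ is fixed by $T_t$, so $f_t(q_t)=0$. The other assertions are immediate. □

## 3. Main results

Fix $0<k<1$ and $\delta>0$, and let $\Delta$ be given by (4). We consider two classes of problems $(\phi,f)$.

- **The class $\mathcal U$.** Fix $L\ge\omega$ and $D>\Delta$. We require that $C=H$, that (C2) and (3) hold, that $\|q\|\le D$, and that $\sup_x\|\phi(x)-\Lambda(x)\|\le\delta$ for some $L$-Lipschitz operator $\Lambda:H\to H$.
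- **The class $\mathcal P(C)$.** We require (H1), (3) and
$$\limsup_{C\ni y\to x}\|\phi(y)-\phi(x)\|\le\delta\quad\forall x\in C.\tag{5}$$

The algorithm replaces the point $\phi^{-1}(u)$ by a finite family whose images have mean close to $u$. We write $\operatorname{av}$ for the arithmetic mean over the family.

**Definition 3.1.** Let $u\in C$ and $\varepsilon>0$. A nonempty finite family $(z_i)$ in $C$ is a *$(u,\varepsilon)$-sample* if $d_i=\phi(z_i)-u$ and $\bar z=\operatorname{av}z_i$ satisfy
$$\|\operatorname{av}d_i\|\le\varepsilon,\qquad\operatorname{av}\|d_i\|^2\le\delta^2+\varepsilon,\qquad\operatorname{av}\langle d_i,z_i-\bar z\rangle\le\varepsilon.\tag{6}$$

**Algorithm 3.2.** *Choose $u_0\in C$ and put $\varepsilon_n=1/(n+1)$. For $n=0,1,\dots$ perform the following steps.*

*Step 1. Find a $(u_n,\varepsilon_n)$-sample $(z_i)$, as in Proposition 3.4.*

*Step 2. Compute*
$$x_n=\operatorname{av}z_i,\qquad u_{n+1}=proj_C\big[\operatorname{av}\big(\phi(z_i)-2\tau f(z_i)\big)\big].$$

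As an evaluation method, the algorithm announces the latest $x_n$, or $0$ before $x_0$ is available.

**Proposition 3.3.** *Assume (H1), (3) and $\|u_0-u^*\|\le a$. There are numbers $B_n\to\Delta$, depending only on $a,\omega,k,\delta$, such that*
$$\|\phi^{-1}(u_n)-q\|\le B_n\quad\text{and}\quad\|x_n-q\|\le B_n.$$

*Proof.* Put $a_n=\|u_n-u^*\|$. By Lemma 2.2, convexity of the squared norm and (6),
$$\begin{aligned}a_{n+1}^2&\le\operatorname{av}\|T\phi(z_i)-Tu^*\|^2\le k^2\operatorname{av}\|u_n-u^*+d_i\|^2\\&\le k^2(a_n^2+2\varepsilon_na_n+\delta^2+\varepsilon_n)\le k^2(1+\varepsilon_n)a_n^2+k^2(\delta^2+2\varepsilon_n).\end{aligned}$$
Define $b_0=a^2$ and $b_{n+1}=k^2(1+\varepsilon_n)b_n+k^2(\delta^2+2\varepsilon_n)$. Then $a_n^2\le b_n$ and $b_n\to k^2\delta^2/(1-k^2)$. Thus $p=\phi^{-1}(u_n)$ satisfies $\|p-q\|\le\sqrt{b_n}/\omega$.

Strong monotonicity and (6) also give
$$\omega\|x_n-p\|^2\le\omega\operatorname{av}\|z_i-p\|^2\le\operatorname{av}\langle d_i,z_i-p\rangle\le\varepsilon_n+\varepsilon_n\|x_n-p\|.$$
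So we can take $B_n=\sqrt{b_n}/\omega+\varepsilon_n/\omega+\sqrt{\varepsilon_n/\omega}$. □

**Proposition 3.4.** *Let $u\in C$, $\varepsilon>0$ and $p=\phi^{-1}(u)$.*

*(i) On $\mathcal U$, given a bound $R\ge\|p\|$, a $(u,\varepsilon)$-sample can be found with a number of evaluations depending only on $\varepsilon,R,\omega,L,\delta$.*

*(ii) On $\mathcal P(C)$, a $(u,\varepsilon)$-sample can be found with finitely many evaluations.*

*Proof.* (i) Take $m$ so large that $\gamma=m^{-1/2}\le\omega/(2L^2)$. Put $z_0=0$ and $z_{i+1}=z_i-\gamma d_i$. Since $\|d_i\|\le L\|z_i-p\|+2\delta$,
$$\|z_{i+1}-p\|^2\le(1-\gamma\omega)\|z_i-p\|^2+8\gamma^2\delta^2.$$
Take means over $0\le i<m$, and write $s^2=\operatorname{av}\|z_i-p\|^2$. Summation yields
$$\|z_m-p\|^2+\omega\sqrt m\,s^2\le R^2+8\delta^2.$$
Hence $s$ and $\|\operatorname{av}d_i\|=\|z_m\|/\sqrt m$ tend to zero as $m\to\infty$, uniformly over the problems considered.

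The mean square distance from a family to a point is smallest at the mean of the family. Therefore
$$\operatorname{av}\|d_i\|^2\le\operatorname{av}\|\phi(z_i)-\Lambda(p)\|^2+\|\operatorname{av}d_i\|^2\le(\delta+Ls)^2+\|\operatorname{av}d_i\|^2,$$
$$\operatorname{av}\langle d_i,z_i-\bar z\rangle\le s\,(\operatorname{av}\|d_i\|^2)^{1/2}.$$
So (6) holds once $m$ exceeds a bound of the stated kind.

(ii) Starting from any $z_0\in C$, iterate
$$z_{i+1}=proj_C[z_i-\gamma_id_i],\qquad\gamma_i=\frac1{(i+1)\max\{1,\|d_i\|\}}.$$
Stop as soon as some subfamily of the evaluated points satisfies (6). Suppose that this never happens. We have
$$\|z_{i+1}-p\|^2\le\|z_i-p\|^2-2\omega\gamma_i\|z_i-p\|^2+(i+1)^{-2}.$$
Thus $(z_i)$ is bounded, and so is $(d_i)$ by (H1). It follows that $\sum\gamma_i=\infty$, while $\sum\gamma_i\|z_i-p\|^2<\infty$. Hence $z_i\to p$ along a subsequence.

Along this subsequence, $d_i\rightharpoonup0$ by demicontinuity, and $\limsup\|d_i\|\le\delta$ by (5). Pass to a further subsequence along which the means of the $d_i$ tend to zero. Every sufficiently long initial segment of it satisfies (6), a contradiction. □

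The first theorem lies entirely within the hypotheses (C2) and (C3) of [13].

**Theorem 3.5.** *Let $\dim H\ge2$, and put*
$$\operatorname{err}_N=\inf_{\text{evaluation methods}}\ \sup_{(\phi,f)\in\mathcal U}\mathbb E\|\hat x_N-q\|.$$
*Then $\operatorname{err}_N\ge\Delta$ for every $N$, and $\operatorname{err}_N\to\Delta$. The limit is attained by a deterministic method.*

*Proof.* For the upper bound, run Algorithm 3.2 from $u_0=\phi(0)$, so that $\|u_0-u^*\|\le LD+2\delta$. By Proposition 3.3, we may use Proposition 3.4(i) with $R=D+\sup_nB_n$ at every step. The cost of each step is then independent of the problem, and $\|x_n-q\|\le B_n\to\Delta$ uniformly on $\mathcal U$.

For the lower bound, fix a method and $N$. Write $H=X\times\mathbb R$ and choose a unit vector $e\in X$. Let $0<\eta<\min\{1,\delta/\omega,D-\Delta\}$ and $r=\delta-\omega\eta$. Choose at least $2^N/\eta$ pairwise disjoint nondegenerate closed intervals in $[-\eta,\eta]$.

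For each such interval $J$, let $c_J$ be the continuous function that equals $-1$ to the left of $J$, equals $1$ to the right of $J$, and is affine on $J$. Put
$$A_Jz=\omega z+\delta c_J(z).$$
Then $|A_Jz|>r$ for $z\notin J$, so $A_J^{-1}0\in J$. Apply Lemma 2.4 with $A=A_J$ and $t=\pm e$. The operator $\phi$ is weakly continuous and lies within $\delta$ of $\omega I$. Also $\|q_t\|\le\Delta+\eta\le D$. So both problems belong to $\mathcal U$.

Say that a query $(\xi,z)$ *hits* if $z\in J$. If it does not hit, the answer consists of the germs of $(\xi,z)\mapsto(\omega\xi,\omega z\pm\delta)$ and of the corresponding $f_0$. This answer depends on $J$ and $t$ only through the side of $J$ on which $z$ lies.

For a fixed seed, fewer than $2^N$ points can occur among the first $N$ queries when all earlier answers are of these two kinds. A first hit must be one of these points. So, for each seed, fewer than $2^N$ of the intervals lead to a hit by time $N$. Consequently some $J$ leads to a hit with probability at most $\eta$.

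Fix this $J$. In the absence of a hit, $\hat x_N$ is the same for $t=e$ and $t=-e$, while $\|q_e-q_{-e}\|=2\Delta r/\delta$. One of the two problems therefore has expected error at least $(1-\eta)\Delta r/\delta$. Let $\eta\to0$. □

In this proof the hard problem depends on $N$. To defeat an infinite run, we replace the short interval by a set whose location is encoded by infinitely many signs. Each query outside this set will reveal only finitely many of them.

Let $\Sigma$ be the set of sequences $\sigma=(\sigma_j)_{j\ge1}$ with $\sigma_j=\pm1$, and consider the compact convex set
$$K=\{z\in\ell^2:|z_j|\le2^{-j}\delta\ \text{ for all } j\ge1\}.$$

**Proposition 3.6.** *There are bijections $A_\sigma:\ell^2\to\ell^2$, $\sigma\in\Sigma$, with the following properties.*

*(a) $A_\sigma$ is $\omega$-strongly monotone, demicontinuous and bounded on bounded sets. It satisfies (5) on $\ell^2$, and $K\subset A_\sigma(K)$.*

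*(b) If $\|A_\sigma z\|\le\delta$, then $\operatorname{sign}z_j=\sigma_j$ for every $j$.*

*(c) The set $\{z:\|A_\sigma z\|>\delta\}$ is open. For each $z$ in it there is $m$ such that $A_\pi=A_\sigma$ near $z$ whenever $\pi_j=\sigma_j$ for $j\le m$.*

*Proof.* We first construct the inverse. Choose a smooth function $\lambda$ with $\lambda=0$ on $(-\infty,\delta]$, $0<\lambda'\le1$ on $(\delta,\infty)$, and $\lambda'=1$ on $[2\delta,\infty)$. Put
$$W(v)=\int_0^{\|v\|}\lambda(s)\,ds.$$
This function vanishes on the ball $\|v\|\le\delta$. For $v\ne0$, its Hessian acts as $\lambda'(\|v\|)$ along $v$ and as $\lambda(\|v\|)/\|v\|$ on $v^\perp$. Thus $0\preceq\nabla^2W\preceq I$.

Let $r_j=\delta(1+2^{1-j})$. On each shell $r_{j+1}\le\|v\|\le r_j$ we have $\nabla^2W\succeq m_jI$ for some $m_j>0$. Let $\chi_j:\ell^2\to[0,1]$ be a smooth function of the norm, equal to $1$ for $\|v\|\le r_{j+1}$ and to $0$ for $\|v\|\ge r_j$. Define
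$$h_j^\pm(v)=\frac{\alpha_j}2\,\chi_j(v)\,(v_j\pm2\delta)^2.$$
Choose $\alpha_j>0$ so small that $3\alpha_j/(2\omega)\le2^{-j}$, and that $h_j^\pm$ and its first two derivatives have norm at most $\min\{2^{-j},m_j/2\}$ everywhere. Set
$$\Psi_\sigma=W+\sum_{j\ge1}h_j^{\sigma_j},\qquad G_\sigma=\frac1{2\omega}\nabla\Psi_\sigma.$$

The function $\Psi_\sigma$ is of class $C^2$. We claim that
$$\tfrac12\nabla^2W(v)\preceq\nabla^2\Psi_\sigma(v)\preceq2I,\qquad\langle\nabla^2\Psi_\sigma(v)w,w\rangle>0\quad(w\ne0).\tag{7}$$
The upper bound follows by summation. For $\|v\|\le\delta$, the Hessian is the diagonal operator with entries $\alpha_j>0$. For $\|v\|\ge2\delta$, it is $\nabla^2W(v)$. On the $j$-th shell, the terms of index below $j$ have positive semidefinite Hessians, and the terms of index above $j$ vanish. The Hessian of the $j$-th term has norm at most $m_j/2$. This proves (7).

Integrating along a segment gives $G_\sigma v-G_\sigma v'=M(v-v')$, where $M$ is self-adjoint, injective, and satisfies $0\preceq M\preceq I/\omega$. Hence $G_\sigma$ is injective and
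$$\langle G_\sigma v-G_\sigma v',v-v'\rangle\ge\omega\|G_\sigma v-G_\sigma v'\|^2.$$
It is also surjective, because $\Psi_\sigma-2\omega\langle z,\cdot\rangle$ is continuous, convex and coercive for every $z$. So $A_\sigma=G_\sigma^{-1}$ is an $\omega$-strongly monotone bijection. Since $2\omega G_\sigma-I$ has bounded range, $A_\sigma$ is bounded on bounded sets.

Next, let $z^n\to z$, and put $v^n=A_\sigma z^n$ and $v=A_\sigma z$. Any weak cluster point $\bar v$ of the bounded sequence $(v^n)$ satisfies
$$\langle G_\sigma w-z,w-\bar v\rangle\ge0\quad\forall w\in\ell^2.$$
Following Minty's argument, take $w=\bar v+sy$ with $y$ arbitrary and let $s\downarrow0$. This gives $G_\sigma\bar v=z$. Hence $v^n\rightharpoonup v$, and $A_\sigma$ is demicontinuous.

By the Cauchy–Schwarz inequality and (7),
$$\big(\lambda(\|v^n\|)-\lambda(\|v\|)\big)\big(\|v^n\|-\|v\|\big)\le\langle\nabla W(v^n)-\nabla W(v),v^n-v\rangle\le4\omega\langle z^n-z,v^n-v\rangle\to0.$$
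As $\lambda$ is strictly increasing on $[\delta,\infty)$, we get $\limsup\|v^n\|\le\max\{\delta,\|v\|\}$. Weak convergence now gives
$$\limsup\|v^n-v\|^2=\limsup\|v^n\|^2-\|v\|^2\le\delta^2,$$
which is (5).

For $\|v\|\le\delta$ we have
$$(G_\sigma v)_j=\frac{\alpha_j}{2\omega}(v_j+2\delta\sigma_j).$$
This number has sign $\sigma_j$, which proves (b). Its modulus is at most $2^{-j}\delta$, so $K\subset\{v:\|v\|\le\delta\}\subset A_\sigma(K)$. This completes (a).

Finally, suppose that $\|A_\sigma z\|>\delta$, and choose $m$ with $r_m<\|A_\sigma z\|$. The set $V=\{z':\|A_\sigma z'\|>r_m\}$ is open, by demicontinuity and weak lower semicontinuity of the norm. If $\pi_j=\sigma_j$ for $j\le m$, then $G_\pi=G_\sigma$ on $\{v:\|v\|>r_m\}$. Hence $A_\pi=A_\sigma$ on $V$, which proves (c). □

**Theorem 3.7.** *(i) For every $H$ and $C$, some deterministic evaluation method satisfies $\limsup_N\|\hat x_N-q\|\le\Delta$ on every problem in $\mathcal P(C)$.*

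*(ii) Let $H=\ell^2\times\ell^2$, and let $\mathcal Q$ be either of the following classes:*

- *$\mathcal P(C)$ with $C=H$, so that $\phi(C)=C$;*
- *the problems in $\mathcal P(C)$ with $C=\ell^2\times K$ for which $\phi$ is weakly continuous.*

*For every evaluation method and every $\varepsilon\in(0,\Delta)$, each of the following holds for some problem in $\mathcal Q$:*

1. *$\mathbb E\limsup_N\|\hat x_N-q\|\ge\Delta$;*
2. *$\limsup_N\|\hat x_N-q\|\ge\Delta-\varepsilon$ with probability at least $1-\varepsilon$;*
3. *almost surely, $(\hat x_N)$ does not converge weakly to $q$.*

*Proof.* Part (i) follows from Propositions 3.3 and 3.4(ii).

For (ii), apply Lemma 2.4 with $X=Y=\ell^2$, $A=A_\sigma$ and $r=\delta$, and restrict the operators to $C$. Call this problem $(\sigma,t)$. By Proposition 3.6(a), it belongs to $\mathcal P(C)$ for both choices of $C$. Its solution is
$$q_t=(\Delta t,A_\sigma^{-1}0).$$
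The weak and norm topologies coincide on the compact set $K$. So demicontinuity of $A_\sigma$ makes $\phi$ weakly continuous on $\ell^2\times K$. In both cases, therefore, $(\sigma,t)\in\mathcal Q$.

We now choose $\sigma$. Let $\Pi\subset\Sigma$ be the countable set of sequences that are eventually $1$. For $\pi\in\Pi$, let $Z_{\pi,N}$ be the second component of the $N$-th query on the problem $(\pi,0)$. For fixed $\pi$ and $N$, the events
$$\{\operatorname{sign}(Z_{\pi,N})_j=\sigma_j\text{ for all }j\},\qquad\sigma\in\Sigma,\tag{8}$$
are pairwise disjoint. Only countably many of them have positive probability. Since $\Sigma$ is uncountable, we can fix $\sigma$ such that the event (8) is null for all $\pi\in\Pi$ and all $N$.

Take a seed outside the union of these null events. We claim that, for each $N$, the $N$-th query $(\xi,z)$ on $(\sigma,t)$ is independent of $t$ and satisfies $\|A_\sigma z\|>\delta$.

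Suppose that this holds for the first $N-1$ queries. By Lemma 2.4 and Proposition 3.6(c), their answers are independent of $t$. They also coincide with the answers of $(\pi,0)$, for any $\pi\in\Pi$ sharing a sufficiently long initial segment with $\sigma$. Hence the $N$-th query is independent of $t$, and its second component is $z=Z_{\pi,N}$. The sign sequence of $z$ is not $\sigma$, so Proposition 3.6(b) gives $\|A_\sigma z\|>\delta$. The claim follows by induction.

Thus, off one null set, all answers and announcements are the same for every $t$ in the unit ball. Let $\xi^N$ be the first component of $\hat x_N$, and put
$$S(t)=\limsup_N\|\xi^N-\Delta t\|\le\limsup_N\|\hat x_N-q_t\|.$$
Let $(e_j)$ be the standard basis of $\ell^2$. Since $S(e_1)+S(-e_1)\ge2\Delta$, assertion 1 holds for $t=e_1$ or $t=-e_1$.

If $S(e_j)<\Delta-\varepsilon$, then $\|\xi^N\|\le2\Delta$ and $\xi^N_j\ge\varepsilon$ for all large $N$. For a given seed this can hold for at most $4\Delta^2/\varepsilon^2$ indices $j$. Hence
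$$\sum_j\mathbb P\big(S(e_j)<\Delta-\varepsilon\big)\le4\Delta^2/\varepsilon^2,$$
and assertion 2 holds for $t=e_j$ with $j$ large.

Lastly, the events $\{\xi_1^N\to\Delta s\}$, $s\in[-1,1]$, are pairwise disjoint, so one of them is null. Assertion 3 holds for the corresponding $t=se_1$. □

We now return to the original condition (C3).

**Corollary 3.8.** *Fix $\delta>0$, however small, together with $L\ge\omega$ and $D>0$. In the definitions of $\mathcal U$ and $\mathcal Q$, replace (3) by (C3) and the requirement that (1) has a unique solution.*

*(i) If $\dim H\ge2$, then $\operatorname{err}_N=D$ for every $N$.*

*(ii) For every evaluation method, $\sup_{\mathcal Q}\mathbb E\limsup_N\|\hat x_N-q\|=\infty$.*

*Proof.* Condition (3) with $k<1$ implies (C3) and uniqueness. As $k$ ranges over $(0,1)$, $\Delta$ takes every positive value. For (i), apply Theorem 3.5 with $\Delta\uparrow D$, and note that announcing $0$ has error at most $D$. For (ii), apply Theorem 3.7 with $\Delta\to\infty$. □

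**Remark 3.9.** (i) The dimension restriction in Theorem 3.5 is necessary. If $H=\mathbb R$, then $f(x)$ has the sign of $x-q$, and bisection converges uniformly.

(ii) Theorem 3.7(ii) concerns relaxations of (C2), not (C2) itself. On $\ell^2$ the operator $A_\sigma$ is not weakly continuous, since $A_\sigma z=2\omega z+cz/\|z\|$ for large $\|z\|$, with $c=2\delta-\lambda(2\delta)>0$. On $K$ it is weakly continuous, but $A_\sigma(K)\ne K$. By Remark 2.3, the implicit iteration (2) solves both families of problems with error $O(1/n)$.

## References

[1] Ya. I. Alber, A. N. Iusem, M. V. Solodov, *On the projected subgradient method for nonsmooth convex optimization in a Hilbert space*, Math. Program., **81**(1998), 23–35.

[2] P. K. Anh, T. N. Hai, N. V. Manh, *Regularized neural network for general variational inequalities involving monotone couples of operators in Hilbert spaces*, arXiv:2412.19054.

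[3] H. H. Bauschke, P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

[4] R. E. Bruck, *The iterative solution of the equation $y\in x+Tx$ for a monotone operator $T$ in Hilbert space*, Bull. Amer. Math. Soc., **79**(1973), 1258–1261.

[5] O. Devolder, F. Glineur, Yu. Nesterov, *First-order methods of smooth convex optimization with inexact oracle*, Math. Program., **146**(2014), 37–75.

[6] S. P. Fitzpatrick, *Continuity of nonlinear monotone operators*, Proc. Amer. Math. Soc., **62**(1977), 111–116.

[7] B. He, *Inexact implicit methods for monotone general variational inequalities*, Math. Program., **86**(1999), 199–217.

[8] A. Nemirovski, S. Onn, U. G. Rothblum, *Accuracy certificates for computational problems with convex structure*, Math. Oper. Res., **35**(2010), 52–78.

[9] A. S. Nemirovsky, D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

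[10] M. A. Noor, *General variational inequalities*, Appl. Math. Lett., **1**(1988), 119–121.

[11] M. Rudomanov, I. Fomin, A. V. Gasnikov, F. S. Stonyakin, *Descending Everest, Part III: Oracle complexity of monotone variational inequalities with $(L_0,L_1)$-Lipschitz operators*, arXiv:2611.20296.

[12] G. Smith, A. Jalilzadeh, *Residual feedback for transformed-state equilibrium seeking via general variational inequalities*, arXiv:2609.36286.

[13] Z. Yao, M. Postolache, *Algorithmic approach to the solution of pseudomonotone equilibrium problems and generalized variational inequalities*, Filomat, **36**(2022), 3969–3980.
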